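# A Doubly Exponential Lower Bound for First-Stage Branching with Scenario-Wise Convexification in Stochastic Mixed-Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The branch-and-cut method of Ntaimo and Sen for two-stage stochastic mixed-integer programming (SMIP) divides a continuous first-stage domain by hyperplanes and convexifies each scenario separately. This paper shows that every method of this kind can require a number of nodes that is doubly exponential in the number $m$ of binary variables per scenario. We give a two-scenario problem with $4^m$ first-stage variables and optimal value $1/2$ that can be solved by $4^m$ linear programs. Proving any fixed positive lower bound for it takes $2^{2^{\Omega(m)}}$ nodes, whatever hyperplanes and convex scenario relaxations are used. For two scenarios and a bounded first stage, trees with $2^{2^{O(m)}}$ nodes always exist. If overlapping convex regions are allowed, the same problem needs only $2^{\Theta(m^2)}$ regions at any fixed tolerance in $(0,1/8]$.

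**Keywords** stochastic programming · disjunctive decomposition · branch-and-bound · lower bounds

## 1 Introduction

Decomposition methods for SMIP keep the scenarios apart and coordinate them through the first-stage decision. When that decision is continuous, convexifying the scenarios one at a time generally leaves a gap, and a standard remedy is to branch on the first stage. This paper asks how much branching is needed. The problem we consider is

$$v^*=\min_{x\in X}\ c^\top x+\sum_{\omega\in\Omega}p_\omega f(x,\omega),\tag{1}$$

where

$$f(x,\omega)=\min\{q(\omega)^\top y \mid Wy\ge r(\omega)-T(\omega)x,\ y\ge0,\ y_1,\dots,y_m\text{ binary}\}.\tag{2}$$

We make the following assumptions:

**(A1)** $\Omega$ is finite and each $p_\omega>0$.

**(A2)** $X\subset\mathbb R^n_+$ is a nonempty polytope.

**(A3)** $f$ is finite on $X\times\Omega$.

Ntaimo and Sen [14] extend the disjunctive decomposition ($D^2$) of Sen and Higle [17] to this setting. Their $D^2$-CBAC algorithm splits $X$ along hyperplanes obtained from disjunctive cuts. They argue that it terminates because the second stage has finitely many disjunction variables, but they give no bound on the tree. It is natural to hope for a bound comparable to $2^{m|\Omega|}$, the cost of enumerating those variables.

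We show that no choice of branching hyperplanes or convex scenario relaxations gives such a bound, even for a very rough solution. Our instance has two scenarios, $n=4^m$, recourse costs in $[0,1]$ and $v^*=1/2$. For $0<\alpha<1/2$, a tree that proves $v^*>\alpha$ needs at least

$$2^{\frac13(\alpha^2 2^m/m)^{1/16}-3}\tag{3}$$

leaves (Theorem 1). For fixed $\alpha$ this is exponential in a power of $n$, whereas enumeration takes $n$ linear programs. Doubly exponential growth in $m$ is the correct order for two scenarios (Theorem 2). The lower bound does not cover cuts that couple the scenarios, such as scaled cuts [11], nonconvex cuts, or second-stage branching in the extensive form.

First-stage branching with scenario-wise convex bounds also underlies dual decomposition [3] and the method of Sherali and Zhu [18]. The convergence order of such bounds on small regions is studied in [12, 15]. Dey, Molinaro and Xu [7] prove a quasi-polynomial upper bound on tree size for random packing problems with a binary first stage. Lower bounds for branching on general integer disjunctions appear in [6, 8], but in that model enumeration of the binary variables is itself an admissible tree.

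The closest lower bounds for arbitrary hyperplanes that we know concern linear decision lists and trees for Boolean functions [4, 19]. They proceed by showing that all monochromatic rectangles have small measure. The analogous argument, that all fathomable regions have small measure, cannot work here. At any fixed positive tolerance, $2^{O(m^2)}$ overlapping fathomable regions cover the domain of our instance (Theorem 3). Our proof therefore has to use the tree structure.

Section 2 describes the class of methods and the instance. Section 3 develops the geometric tools, and Section 4 uses them to find an unfathomable leaf in any small tree. Section 5 treats upper bounds and overlapping regions. Section 6 gives a numerical illustration, and Section 7 concludes.

## 2 Preliminaries

A *branching tree* is a finite binary tree in which the two edges leaving each internal node carry constraints $a^\top x\le\theta$ and $a^\top x\ge\theta$. The coefficients are arbitrary real numbers. The region $X_q$ of a node $q$ consists of the points of $X$ that satisfy the constraints on the path to $q$.

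For a compact convex set $P\subseteq X$, the best bound available from scenario-wise convexification is

$$v(P)=\sup_{\varphi}\ \inf_{x\in P}\Big\{c^\top x+\sum_\omega p_\omega\varphi_\omega(x)\Big\},\tag{4}$$

where each $\varphi_\omega$ ranges over the convex functions with $\varphi_\omega\le f(\cdot,\omega)$ on $P$. We set $v(\emptyset)=\infty$. A tree *certifies* $\alpha$ if $v(X_q)>\alpha$ at every leaf $q$.

Each valid optimality cut in a nodal master program of $D^2$-CBAC is an expectation of affine functions, each underestimating its own $f(\cdot,\omega)$ on $X_q$. The master value is therefore at most $v(X_q)$. Thus a run that terminates with tolerance $\epsilon$ produces a tree that certifies $v^*-\epsilon$. This remains true if every scenario is replaced by its exact convex hull at every node.

We now define the instance $\mathcal I_m$ for $m\ge1$. Let $K=2^m$, $c=0$ and $X=[0,1]^{K\times K}$, with rows and columns indexed by $\{0,1\}^m$. There are two equally likely scenarios, with variables $y_0\ge0$ and $z\in\{0,1\}^m$. Let $\Delta(z,i)$ be the Hamming distance from $z$ to $i$, which is affine in $z$. The subproblems are

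$$
\begin{aligned}
f(x,1)&=\min\{y_0\mid y_0+\Delta(z,i)\ge x_{ij}\ \text{ for all } i,j\},\\
f(x,2)&=\min\{y_0\mid y_0+\Delta(z,i)\ge 1-x_{ji}\ \text{ for all } i,j\}.
\end{aligned}
$$

They share their recourse matrix and costs, and (A1–A3) hold. The constraints with $i\ne z$ are redundant, so

$$f(x,1)=\min_i\max_j x_{ij},\qquad f(x,2)=1-\max_j\min_i x_{ij}.\tag{5}$$

The min-max of a matrix is at least its max-min, with equality for constant matrices. Hence $v^*=1/2$.

For $0<\alpha<1/2$, let $S_\omega=\{x\in X\mid f(x,\omega)\le\alpha\}$. A matrix lies in $S_1$ when some row has all entries at most $\alpha$. It lies in $S_2$ when some column has all entries at least $1-\alpha$.

**Lemma 1** *In $\mathcal I_m$, let $P\subseteq X$ be compact and convex with $v(P)>\alpha$. Then some hyperplane divides $P$ into two closed parts, one disjoint from $S_1$ and the other disjoint from $S_2$.*

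*Proof* Every $\varphi_\omega$ in (4) is at most $\alpha$ on $\operatorname{conv}(P\cap S_\omega)$. A common point of these two hulls would give $v(P)\le\alpha$. The hulls are therefore disjoint compact convex sets, and a hyperplane separates them strictly. If one is empty, take a hyperplane that misses $X$. ∎

## 3 The Lower Bounding Approach

By Lemma 1, it suffices to show that every small tree has a leaf whose region meets both $S_1$ and $S_2$. We shall move a set of matrices toward a leaf while keeping the freedom to lower a row or raise a column. Perturbations will be orthogonal to a subspace $U$ spanned by a few branching normals. Most entries are almost orthogonal to $U$, so they can be changed with only a small correction elsewhere.

Fix $0<\alpha<1/2$ and an integer $\ell\ge2$ such that

$$(3\ell)^8\le\alpha\sqrt{K/m}.\tag{6}$$

Fix also a branching tree $\mathcal T$ with $s\le2^{\ell-1}$ leaves. Let $\mathcal A$ be the set of normals $a$ at its internal nodes, so that $|\mathcal A|<s$. We use the parameters

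$$k=2\ell^3,\qquad \tau=\frac{2\ell}{\sqrt K},\qquad \beta=k^2\tau,\qquad \kappa=16\ell\beta,$$

$$\sigma_0=8\kappa,\qquad \rho=3\sigma_0\sqrt m,\qquad \lambda=\frac1{4\ell},\qquad \delta=\frac{1-\alpha}2.$$

Condition (6) gives

$$\rho+\beta\le385\,\ell\beta\sqrt m=3080\,\ell^8\sqrt{m/K}\le\alpha/2.\tag{7}$$

We regard matrices as vectors in $\mathbb R^n$, with Euclidean norm $\|\cdot\|$ and unit vectors $e_{ij}$. Let $\Pi_U$ be the orthogonal projection onto a subspace $U$. Call a position $(i,j)$ *heavy* for $U$ if $\|\Pi_Ue_{ij}\|>\tau$. Call $U$ *admissible* if it is spanned by at most $2\ell^2$ members of $\mathcal A$.

**Proposition 1** *There are a set $R$ of at most $k$ rows and a set $C$ of at most $k$ columns such that, for every admissible $U$, some row in $R$ and some column in $C$ contain no heavy position.*

*Proof* We have $\sum_{i,j}\|\Pi_Ue_{ij}\|^2=\dim U\le2\ell^2$. Hence at most $2\ell^2/\tau^2=K/2$ positions are heavy. If $k$ rows are drawn independently and uniformly, the probability that each contains a heavy position is at most $2^{-k}$. There are at most $s^{2\ell^2}<2^k$ admissible subspaces, so some draw works for all of them. Columns are chosen in the same way. ∎

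Fix these sets. Let $\Lambda(U)$ be the set of positions in $R\times C$ that are not heavy for $U$. Let $Q(U)$ consist of the matrices supported on $\Lambda(U)$ with entries in $[-\delta,\delta]$. By the triangle inequality,

$$\|\Pi_UG\|\le\tau|E|\quad\text{whenever } G\in Q(U)\text{ is supported on }E.\tag{8}$$

Our set of perturbations is

$$D(U)=U^\perp\cap\{G+w\mid G\in Q(U),\ \|w\|\le\tau|\Lambda(U)|\}.$$

Enlarging $U$ can only shrink $\Lambda(U)$ and $D(U)$.

For a vector $a$, write $|a|_U=\|a-\Pi_Ua\|$ and $U_a=U+\operatorname{span}(a)$. If $a\notin U$, put $\hat a=(a-\Pi_Ua)/|a|_U$. Let $G_a$ have entries $\delta\operatorname{sign}(\hat a_{ij})$ on $\Lambda(U)\setminus\Lambda(U_a)$ and zeros elsewhere. If $a\in U$, put $G_a=0$. In both cases define

$$d_a=G_a-\Pi_UG_a.$$

The next result says that $d_a$ nearly maximizes $a^\top d$ over $D(U)$, although it uses up only the newly heavy positions.

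**Proposition 2** *For every subspace $U$ and vector $a$,*

*(i) $d_a+D(U_a)\subseteq D(U)$;*

*(ii) $a^\top d\le a^\top d_a+2\beta|a|_U$ for all $d\in D(U)$.*

*Proof* Both claims are immediate if $a\in U$, so suppose $a\notin U$.

For (i), let $G+w\in D(U_a)$ be written as in the definition. Then

$$d_a+G+w=(G_a+G)+(w-\Pi_UG_a)\in U^\perp.$$

The supports of $G_a$ and $G$ are disjoint, so $G_a+G\in Q(U)$. By (8), the last term has norm at most $\tau|\Lambda(U_a)|+\tau|\Lambda(U)\setminus\Lambda(U_a)|=\tau|\Lambda(U)|$.

For (ii), let $d=G+w\in D(U)$. Since $\hat a$ is a unit vector in $U_a$, we have $|\hat a_{ij}|\le\tau$ on $\Lambda(U_a)$. Hence $\hat a^\top G\le\hat a^\top G_a+\beta$. Moreover, $\hat a^\top w\le\beta$ and $\hat a^\top G_a=\hat a^\top d_a$. Thus $\hat a^\top(d-d_a)\le2\beta$. Since $d-d_a\in U^\perp$, multiplication by $|a|_U$ gives (ii). ∎

## 4 An Adversary Algorithm

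We now give a procedure that finds the required leaf. Two of its ingredients are familiar. Cutting a tree at a node that holds between one and two thirds of the leaves is standard in proof complexity [10]. Restricting directions in which a distribution is too concentrated resembles the density restoration used in lifting theorems such as [9].

### 4.1 The Leaf-Finding Algorithm

The algorithm maintains the following objects:

- $\mathcal T'$: the remaining part of $\mathcal T$;
- $U$: a subspace spanned by members of $\mathcal A$;
- $Y$: a polytope of matrices;
- $\gamma$: a Gaussian measure with covariance $\sigma^2I$.

We write $\nu$ for the current $\gamma$ conditioned on the current $Y$, and put $Z=Y+D(U)$.

**Step 0. Initialization:** Define $x^0_{ij}=\frac12+\delta(\mathbf 1[j\in C]-\mathbf 1[i\in R])$. Set $\mathcal T'\leftarrow\mathcal T$, $U\leftarrow\{0\}$, $Y\leftarrow x^0+[-\rho,\rho]^n$ and $\gamma\leftarrow N(x^0,\sigma_0^2I)$.

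**Step 1. Termination:** If $\mathcal T'$ has only one leaf, return it.

**Step 2. Thin directions:** While there are $a\in\mathcal A\setminus U$ and a closed interval $B$ of length $\kappa|a|_U$ with $\nu\{u\mid a^\top u\in B\}>1/4$, set

$$Y\leftarrow\{u\in Y\mid a^\top u\in B\},\qquad U\leftarrow U_a.$$

**Step 3. Node selection:** Let $\mathcal T'$ have $N$ leaves. Starting at its root, repeatedly move to a child with the larger number of leaves, and stop at the first node with at most $2N/3$ leaves. This node has at least $N/3$ leaves. Write each constraint on the path as $a^\top x\le\theta$, changing signs if necessary. If one of them satisfies

$$\nu\{u\mid a^\top(u+d_a)\ge\theta\}\ge2^{-\ell},\tag{9}$$

select it and go to Step 4. Otherwise go to Step 5.

**Step 4. Leaving the path:** Set $Y\leftarrow\{u\in Y\mid a^\top(u+d_a)\ge\theta\}+d_a$, and translate $\gamma$ by $d_a$. Then set $U\leftarrow U_a$. In $\mathcal T'$, replace the subtree at the node that branches on this constraint by the subtree of its child off the path. Go to Step 1.

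**Step 5. Following the path:** Let $Y_1$ consist of the $u\in Y$ with $a^\top(u+d_a)\le\theta$ for every constraint on the path. Let $\bar u$ be the mean of $\gamma$ conditioned on $Y_1$. Replace $Y$ and $\gamma$ by the images of $Y_1$ and $\gamma$ under the contraction

$$u\mapsto(1-\lambda)u+\lambda\bar u.$$

Replace $\mathcal T'$ by the subtree at the end of the path. Go to Step 1.

### 4.2 Algorithm Analysis

**Lemma 2** *The algorithm is well defined, it stops after at most $2\ell-2$ iterations, and $U$ remains admissible.*

*Proof* A pass through the loop in Step 2 increases $\dim U$ and multiplies $\gamma(Y)$ by at least $1/4$. Step 4 multiplies $\gamma(Y)$ by at least $2^{-\ell}$. In Step 5, the path has fewer than $2^{\ell-1}$ constraints and none satisfies (9), so

$$\nu(Y_1)\ge1/2.\tag{10}$$

That step therefore multiplies $\gamma(Y)$ by at least $1/2$. Initially, the Gaussian tail bound gives $\gamma(Y)\ge1-2K^2e^{-9m/2}\ge1/2$. Thus $\gamma(Y)$ stays positive and all steps are defined.

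Each iteration retains at most two thirds of the leaves. Since $(2/3)^2<1/2$, there are at most $2\ell-2$ iterations. In particular, $\sigma\ge(1-\lambda)^{2\ell}\sigma_0\ge\sigma_0/2=4\kappa$ throughout.

Suppose the loop in Step 2 is executed $t$ times in total, with normals $a_1,\dots,a_t$. At termination,

$$\gamma(Y)\ge2^{-1-\ell(2\ell-2)}\,4^{-t}.\tag{11}$$

Let $b_h$ be the distance from $a_h$ to the span of $a_1,\dots,a_{h-1}$. Immediately after the $h$th pass, $a_h^\top u$ varies over $Y$ within an interval of length at most $\kappa b_h$. Later restrictions, translations and contractions preserve this property.

Under $\gamma$, the variable $a_h^\top u$, conditioned on $a_1^\top u,\dots,a_{h-1}^\top u$, is normal with standard deviation $\sigma b_h$. Consequently,

$$\gamma(Y)\le\Big(\frac{\kappa}{\sigma\sqrt{2\pi}}\Big)^t\le8^{-t}.$$

Comparison with (11) yields $t\le1+\ell(2\ell-2)$. Step 4 adds at most $2\ell-2$ further normals, so $U$ is spanned by fewer than $2\ell^2$ members of $\mathcal A$. ∎

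**Lemma 3** *If the algorithm returns the leaf $q$, then the final set $Z$ lies in $X_q$.*

*Proof* The matrix $x^0$ equals $1/2$ on $R\times C$. Hence every entry of a matrix in the initial $Z$ is within $\delta+\rho+\beta$ of $1/2$. By (7), this set lies in $X$.

The set $Z$ never grows. For Step 2 this is clear, and for Step 4 it follows from Proposition 2(i). In Step 5, the polytope $Y_1$ contains $\bar u$, so the new $Y$ lies in $Y_1$.

After Step 4, we have $a^\top u\ge\theta$ on $Y$ and $a^\top d=0$ on $D(U)$. Thus $Z$ satisfies the constraint leading to the retained child.

For Step 5, fix a constraint on the path and put $\psi(u)=\theta-a^\top(u+d_a)$. This affine function is nonnegative on $Y_1$. If $a\notin U$, the stopping condition of Step 2 gives

$$\nu\{0\le\psi\le\kappa|a|_U\}\le1/4.$$

By (10), we then have $\psi>\kappa|a|_U$ on at least half the measure of $Y_1$. Hence $\psi(\bar u)\ge\kappa|a|_U/2$, which also holds trivially when $a\in U$. After the contraction,

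$$\psi\ge\lambda\kappa|a|_U/2=2\beta|a|_U\quad\text{on }Y.$$

Proposition 2(ii) now gives $a^\top x\le\theta$ on $Z$.

Every constraint on the path to $q$ in $\mathcal T$ is removed from $\mathcal T'$ in one of these two ways, and $Z$ satisfies it from then on. ∎

**Lemma 4** *The final set $Z$ meets both $S_1$ and $S_2$.*

*Proof* The matrices $G_a$ used in Step 4 are supported on disjoint subsets of $(R\times C)\setminus\Lambda(U)$, where $U$ is the final subspace. By (8), the sum of all translations can be written as $G^*+w^*$, where $G^*$ is supported on that set and

$$\|w^*\|\le\tau\,|(R\times C)\setminus\Lambda(U)|.$$

Apart from these translations, $Y$ is only replaced by subsets. Therefore

$$Y\subseteq x^0+G^*+w^*+[-\rho,\rho]^n.$$

By Lemma 2 and Proposition 1, some row $i\in R$ has no heavy position. Let $G$ equal $-\delta$ on $\{i\}\times C$ and zero elsewhere. Then $G\in Q(U)$, and (8) gives $G-\Pi_UG\in D(U)$. Choose $u\in Y$ and put $x=u+G-\Pi_UG\in Z$.

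Every entry in row $i$ of $x^0+G^*+G$ equals $1/2-\delta=\alpha/2$. Also, $\|w^*\|+\|\Pi_UG\|\le\tau|R||C|\le\beta$. Every entry in row $i$ of $x$ is therefore at most $\alpha/2+\rho+\beta\le\alpha$. Hence $x\in S_1$.

Likewise, choose a column $j\in C$ with no heavy position, and let $G$ equal $\delta$ on $R\times\{j\}$ and zero elsewhere. The resulting point of $Z$ has all entries of column $j$ at least $1-\alpha$, so it lies in $S_2$. ∎

**Theorem 1** *Let $m\ge1$ and $0<\alpha<1/2$. Every branching tree that certifies $\alpha$ for $\mathcal I_m$ has at least $2^{\frac13(\alpha^22^m/m)^{1/16}-3}$ leaves.*

*Proof* Put $\ell=\lfloor\frac13(\alpha^2K/m)^{1/16}\rfloor$. The claim is trivial if $\ell<2$. Otherwise (6) holds.

Suppose a certifying tree has at most $2^{\ell-2}$ leaves. Split each leaf once using Lemma 1. The resulting tree has at most $2^{\ell-1}$ leaves, and no leaf region meets both $S_1$ and $S_2$. This contradicts Lemmas 3 and 4. A certifying tree therefore has more than $2^{\ell-2}$ leaves, which proves the bound. ∎

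In particular, any terminating run of $D^2$-CBAC on $\mathcal I_m$ with a fixed tolerance $0<\epsilon<1/2$ creates $2^{2^{\Omega(m)}}$ nodes.

## 5 Sharpness of the Bound

Consider now any problem (1–2) with two scenarios. Let $g_{\omega,z}(x)$ be $c^\top x$ plus the value of (2) with the binary variables fixed at $z$. This value is $+\infty$ if the fixing is infeasible.

For each pair of fixings $i,j$, we have $p_1g_{1,i}+p_2g_{2,j}\ge v^*$ on $X$. The duals of the fixed subproblems are feasible by (A3), since their feasible sets do not depend on $x$ or $z$. Linear programming duality therefore supplies affine minorants of $p_1g_{1,i}$ and $p_2g_{2,j}$ whose sum is at least $v^*$ on $X$. Calling the first one $L_{ij}$, we obtain

$$v^*-p_2g_{2,j}\le L_{ij}\le p_1g_{1,i}\quad\text{on }X.\tag{12}$$

**Lemma 5** *Let $P\subseteq X$ be compact and convex. If an affine function $h$ satisfies*

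$$\max_j\min_iL_{ij}-\eta\le h\le\min_i\max_jL_{ij}+\eta\quad\text{on }P,$$

*then $v(P)\ge v^*-2\eta$.*

*Proof* By (12), the functions $\varphi_1=(h-\eta)/p_1-c^\top x$ and $\varphi_2=(v^*-h-\eta)/p_2-c^\top x$ underestimate the two recourse functions on $P$. Substitute them in (4). ∎

An entry of a matrix that lies between its max-min and its min-max is called a *pseudo-saddlepoint*. Building on Bienstock et al. [2], Dallant et al. [5, Section 5] give a deterministic comparison algorithm that finds one in a $K\times K$ matrix with $O(K\log^*K)$ comparisons.

**Theorem 2** *Every two-scenario problem satisfying (A1–A3) has a branching tree with $2^{O(K\log^*K)}$ leaves, where $K=2^m$, such that $v(X_q)\ge v^*$ at every leaf.*

*Proof* On matrices with distinct entries, the algorithm of [5] is a binary decision tree of depth $O(K\log^*K)$. Discard unreachable branches. The matrices that reach a leaf are dense in the cone defined by the weak forms of its comparisons. By continuity, the entry returned there is a pseudo-saddlepoint throughout that cone.

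Substituting $L(x)$ for the matrix turns each comparison into a branching constraint. At each leaf, apply Lemma 5 with $\eta=0$ and with $h$ equal to the returned entry. ∎

We next drop the tree structure. A *cover certifying* $\alpha$ is a finite family of compact convex sets $P$ with union $X$ and $v(P)>\alpha$. Part (i) below uses the sampling argument of Althöfer [1] and Lipton and Young [13].

**Theorem 3** *Let $0<\epsilon<1/2$ and $K=2^m$.*

*(i) Suppose a two-scenario problem satisfies (A1–A3) and every $g_{\omega,z}$ takes values in $[0,1]$ on $X$. Then it has a cover of at most $2^{2m\lceil9m/\epsilon^2\rceil}$ polytopes certifying $v^*-\epsilon$. This applies to $\mathcal I_m$.*

*(ii) Every cover certifying $1/2-\epsilon$ for $\mathcal I_m$ has at least $2^{K-1}(1+2\epsilon K)^{-K}$ members.*

*(iii) If $m$ is sufficiently large and $K^{-1/20}\le\epsilon\le1/8$, every cover as in (ii) has $2^{\Omega(m^2/\epsilon^2)}$ members.*

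*Proof* (i) Put $t=\lceil9m/\epsilon^2\rceil$ and fix $x$. By (12), the entries of $L(x)$ lie in an interval of length one. Sample $t$ rows and $t$ columns from optimal strategies of the matrix game $L(x)$, in which the row player minimizes. Since $Ke^{-2t(\epsilon/5)^2}<1$, Hoeffding's inequality gives samples with

$$\max_j\frac1t\sum_{r=1}^tL_{i_rj}(x)\le\min_i\frac1t\sum_{r=1}^tL_{ij_r}(x)+\frac{2\epsilon}5.\tag{13}$$

For fixed samples, (13) defines a polytope in $X$, and these $K^{2t}$ polytopes cover $X$. The affine function $h=t^{-2}\sum_{r,r'}L_{i_rj_{r'}}$ lies between the minimum and the maximum in (13). Hence Lemma 5 applies with $\eta=2\epsilon/5$.

(ii) Put $\alpha=1/2-\epsilon$ and split each member by Lemma 1. Consider a nonempty part that misses $S_1$. Its projection onto row $i$ can be strictly separated from $\{w\in\mathbb R^K\mid w\le\alpha\mathbf 1\}$. Thus the part lies in a set

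$$H=\Big\{x\ \Big|\ \sum_j\pi_{ij}x_{ij}>\alpha\text{ for all }i\Big\},$$

where each row $\pi_i$ is a probability vector. The map $x\mapsto\mathbf 1\mathbf 1^\top-x^\top$ exchanges $S_1$ and $S_2$. For any probability measure $\mu$ on $X$ invariant under this map, the cover therefore has at least $1/(2\sup_H\mu(H))$ members.

Under the uniform measure, the sums defining $H$ are independent and symmetric about $1/2$. Each has density at most $1/\max_j\pi_{ij}\le K$. Hence $\mu(H)\le(1/2+\epsilon K)^K$, which proves (ii).

(iii) We use another invariant measure. Let $\xi_i$ and $\zeta_j$ be independent Bernoulli variables with mean $K^{-1/2}$. Given these, let the $x_{ij}$ be independent Bernoulli variables with means $1/2+4\epsilon(\zeta_j-\xi_i)$. Put $t=\lfloor\ln K/(256\epsilon^2)\rfloor$, so that $1\le t\le K$ for large $m$.

Let $E_i$ index the $t$ largest coordinates of $\pi_i$. All other coordinates are at most $1/t$. Call row $i$ *ordinary* if $\sum_{j\notin E_i}\pi_{ij}\zeta_j\le1/2$. For $j\notin E_i$, convexity gives $\mathbb E\,K^{t\pi_{ij}\zeta_j/2}\le e^{t\pi_{ij}}$. By Markov's inequality, a given row fails to be ordinary with probability at most $(eK^{-1/4})^t$. Thus at least half the rows are ordinary, except with probability at most $2(eK^{-1/4})^t$.

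Fix $\zeta$ and an ordinary row $i$, and condition on $\xi_i=1$. Modify the law of this row by setting the means on $E_i$ to $1/2-4\epsilon$. The weighted row sum then has mean at most $1/2-2\epsilon$, so it is at most $\alpha$ with probability at least $2\epsilon$.

The likelihood ratio of the modified law to the original has second moment at most $(1+64\epsilon^2)^t\le K^{1/4}$. By Cauchy–Schwarz, the same event has probability at least $4\epsilon^2K^{-1/4}$ under the original law. Without the conditioning on $\xi_i$, it has probability at least $4\epsilon^2K^{-3/4}$. The rows are independent given $\zeta$, so

$$\mu(H)\le2(eK^{-1/4})^t+\exp(-2\epsilon^2K^{1/4}).$$

Since $\epsilon^2K^{1/4}\ge K^{1/20}/\epsilon^2$, both terms are $2^{-\Omega(m^2/\epsilon^2)}$. ∎

The leaves of a tree form a cover. Letting $\epsilon\to0$ in (ii) and using Theorem 2, we find that the worst-case number of leaves needed to solve a two-scenario problem exactly lies between $2^{K-1}$ and $2^{O(K\log^*K)}$.

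## 6 Illustrative Numerical Example

Take $m=1$. The matrix with all entries $1/2$ is the midpoint of

$$\begin{pmatrix}0&0\\1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1\\0&0\end{pmatrix},$$

at both of which $f(\cdot,1)=0$. It is also the midpoint of their transposes, at which $f(\cdot,2)=0$. The root bound is therefore $v(X)=0$.

To close the gap, first compare $x_{00}$ with $x_{11}$. Divide the branch $x_{00}\le x_{11}$ into the three regions

$$x_{01}\le x_{00},\qquad x_{00}\le x_{01}\le x_{11},\qquad x_{11}\le x_{01}.$$

On these regions take $h=x_{00}$, $h=x_{01}$ and $h=x_{11}$, respectively. By (5), we have $f(\cdot,1)\ge h$ and $f(\cdot,2)\ge1-h$, so each region has bound at least $1/2$. The other branch is symmetric, and six leaves suffice.

The tree grows quickly with $m$. Theorem 1 is informative only for large $m$, but at a tolerance of $10^{-4}$, Theorem 3(ii) already gives the following bounds.

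| $m$ | First-stage variables | LPs for full enumeration | Leaves of any certifying tree |
|---|---|---|---|
| 3 | 64 | 64 | $>126$ |
| 4 | 256 | 256 | $>3.1\times10^4$ |
| 5 | 1024 | 1024 | $>1.7\times10^9$ |
| 6 | 4096 | 4096 | $>4.0\times10^{18}$ |

## 7 Conclusion

For two-scenario problems with a bounded first stage, the number of second-stage binary variables does bound the hyperplane branching that scenario-wise convexification requires. The best such bound is doubly exponential, even for closing a fixed fraction of the root gap. Neither stronger convex scenario cuts nor a better choice of hyperplanes can remove this growth from $D^2$-CBAC. For bounded costs and a fixed tolerance, overlapping regions reduce the count to $2^{O(m^2)}$.

Our upper bounds concern the existence of trees and covers, and are not guarantees for the particular branching rule of [14]. We have not optimized the exponent $1/16$ in (3), and its best value, which is at most $1$, remains open.
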